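\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\AddPair}{\textup{\textsc{Add Capacity To Match Pair}}}
\newcommand{\DelPair}{\textup{\textsc{Delete Capacity To Match Pair}}}
\newcommand{\FPDA}{\textsf{FPDA}}

\title{Adding Capacity to Match a Pair under a Global Budget:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider many-to-one stable matching with strict, responsive preferences. A planner may add a limited total number of seats to the firms, with no limits on individual firms, and wants a given worker-firm pair to appear in some stable matching. Gokhale, Narang, Singla, and Vaish showed that this problem can be solved in polynomial time. We give a short, self-contained proof. Run firm-proposing deferred acceptance on the original instance, and let the target firm continue to propose whenever it does not hold the target worker. If the pair can be matched at all, this run matches it, and the number of workers that the firm holds beyond its capacity is the least number of extra seats needed. The analysis consists of one invariant and one count, adapted from the work of Ranjan, Nasre, and Nimbhorkar on ties. Unlike the earlier proofs, it needs no auxiliary instance and no form of the rural hospitals theorem. The same argument applies when every firm has an efficiently testable requirement that is preserved by hiring more workers, and a mirrored argument handles deleting seats to match a pair.
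\end{abstract}

\section{Introduction}
\label{sec:intro}

In a many-to-one matching market, workers and firms rank one another, and each firm has a number of seats to fill. A matching is stable if no worker and firm would both gain by departing from it together. For every choice of capacities, the deferred acceptance algorithm of \citet{GS62} finds such a matching.

Which matchings are stable depends on the capacities, so a planner who can create seats has some control over the outcome. \citet{GNSV24} asked whether, by creating at most $\ell$ seats in total, the planner can place a given worker $w^*$ at a given firm $f^*$ in some stable matching. Their main algorithmic result (their Theorem~1) is that this problem, \AddPair{}, can be solved in polynomial time.

The proofs of this result known to us first commit to the pair $(w^*,f^*)$. They remove it from the market, shorten the lists of the agents who could block with it, and solve the remaining instance. They then use structural theorems to decide whether the outcome can be repaired, and at what cost. We show that these steps can be replaced by a change to the rule that tells $f^*$ when to stop proposing.

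\subsection*{Our Contributions}

We work in the model of \citet{GNSV24}: preferences are strict and responsive, lists may be incomplete, and capacities may be zero. All our results concern a single global budget.

\paragraph{A short proof.} In Section~\ref{sec:results}, we reprove the result above in full (Theorem~\ref{thm:add}). With $n$ firms and $m$ workers, one run of a proposal algorithm finds, in $O(nm)$ steps, the least number of extra seats or shows that no number suffices. Optimality holds because every seat is either filled or vacant, and no solution has fewer filled seats or fewer vacant seats than the algorithm's output.

\paragraph{Extensions.} The proof uses only one property of the goal: if a set of workers contains $w^*$, so does every superset. Hence each firm may have its own requirement, provided that it is closed under supersets and testable in polynomial time (Theorem~\ref{thm:monotone}). Withdrawing offers instead of making them gives a short proof of the result of \citet{GNSV24} on deleting seats to match a pair (Theorem~\ref{thm:delete}). We do not revisit their results on individual budgets, on stabilizing a matching, or on manipulation by firms.

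\subsection*{Related Work}

\paragraph{Matching a given pair.} \citet{BBHN21} studied this objective in one-to-one markets, and \citet{CS25} extended their algorithm for deleting agents to roommates instances. For adding seats, \citet{GNSV24} build a truncated instance and examine which of the potential blocking agents are unmatched or unsaturated in it. Their analysis uses the reduction to one-to-one markets, the theorem on how the optimal stable matchings change when an agent enters, the rural hospitals theorem, and a bound on the effect of a single new seat. Our proof uses none of these.

\paragraph{Capacity augmentation with ties.} The closest work to ours is that of \citet{RNN25}. In their Section~2, firms propose to a whole tie at once, and capacities are then raised to fit the outcome. They show that this minimizes the number of seats added to obtain a strongly stable matching. Our rule for setting capacities is theirs, and our invariant and count follow their Claims~2.2 and~2.3 and Lemma~2.4. The invariant goes back to the optimality argument of \citet{GS62}.

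\citet{RNN25} also solve the problem with any set of forced pairs (their Theorem~1.3), which gives a second proof of Theorem~\ref{thm:add}. For this they add another layer, in their Section~3. They prune the instance as \citet{GNSV24} do, run their first algorithm on the pruned instance, and decide feasibility using an analogue of the rural hospitals theorem (their Theorem~2.5 and Corollary~1). Our contribution is to put the goal into the stopping rule. The basic argument then applies directly, and the entire second layer becomes unnecessary, even with ties (Remark~\ref{rem:ties}).

\paragraph{Other objectives and constraints.} \citet{CC23} showed that it is NP-hard to add the fewest seats so that a stable matching employs every worker. \citet{CSun26} optimize general institutional objectives over stable matchings. \citet{KK24} study fair matchings under constraints that are closed under subsets, and the withdrawal process in our appendix is an instance of their method of raising cutoffs.

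\section{Preliminaries}
\label{sec:prelim}

\paragraph{Problem instance.} An instance $\langle F,W,C,\succ\rangle$ has a set $F$ of $n$ firms, a set $W$ of $m$ workers, and a vector $C=(c_f)_{f\in F}$ of nonnegative integer capacities. Each worker $w$ strictly ranks $F\cup\{\emptyset\}$ by $\succ_w$, and each firm $f$ strictly ranks $W\cup\{\emptyset\}$ by $\succ_f$. We write $\succeq$ for ``better or equal.'' A partner ranked above $\emptyset$ is \emph{acceptable}. The \emph{list} of a firm consists of its acceptable workers, from best to worst.

\paragraph{Many-to-one matching.} A matching $\mu$ gives each worker $w$ an element $\mu(w)$ of $F\cup\{\emptyset\}$. We write $\mu(f)$ for the set of workers assigned to $f$, and $|\mu|=\sum_f|\mu(f)|$ for the number of matched workers. Since capacities will vary, we treat them as part of the definition of stability.

\paragraph{Stability.} Firms have responsive preferences over sets. Thus, a firm whose workers are all acceptable would take on a worker $w$ exactly when $w$ is on its list and it has either a vacant seat or a worker ranked below $w$. Accordingly, $\mu$ is \emph{stable for $C$} if matched partners are acceptable to each other, $|\mu(f)|\le c_f$ for every $f$, and the following holds for every firm $f$ and every worker $w$ on its list:
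\begin{equation}
f\succ_w\mu(w)\quad\Longrightarrow\quad \mu(f)\text{ consists of exactly $c_f$ workers, all of whom $f$ ranks above $w$.}
\tag{S}\label{eq:S}
\end{equation}

\paragraph{Firm-proposing algorithm.} In firm-proposing deferred acceptance (\FPDA{}), a firm $f$ that holds fewer than $c_f$ workers proposes to the next worker on its list. Each worker holds the best acceptable proposal received so far. We will not assume any theorem about this algorithm.

\section{Warmup: What If a Full Firm Keeps Proposing?}
\label{sec:warmup}

To match $w^*$ with $f^*$, it is natural to let $f^*$ ignore its capacity until it gets $w^*$. The next example shows two things that can then happen.

\begin{example}[Proposing beyond capacity]
\label{ex:warmup}
There are two firms $f^*$ and $g$, each with one seat and the list $a\succ b\succ w^*$. The workers' preferences are
\[
a:\ f^*\succ g\succ\emptyset, \qquad\qquad b,\,w^*:\ g\succ f^*\succ\emptyset.
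\]
Let $f^*$ propose to $a$, $b$, and $w^*$, all of whom accept. Next, $g$ is refused by $a$ and accepted by $b$. Now $f^*$ holds $\{a,w^*\}$, and the matching is stable if $f^*$ receives one extra seat. Thus, the excess of $f^*$ can shrink during the run, and it should be counted only at the end.

Suppose instead that $b$ prefers $f^*$ to $g$. Then $g$ is refused twice and goes on to take $w^*$ away from $f^*$. Here no budget is enough. A stable matching that places $w^*$ at $f^*$ must also place $a$ and $b$ there, and then $g$ has a vacant seat and blocks with $w^*$.\qed
\end{example}

We will see that this procedure gives the right answer on every instance.

\section{Computational Results}
\label{sec:results}

Fix an instance and a pair $(w^*,f^*)$. A \emph{solution} $(\overline C,\sigma)$ consists of an integer vector $\overline C\ge C$ and a matching $\sigma$ that is stable for $\overline C$ and has $\sigma(w^*)=f^*$. Its \emph{cost} is $\sum_f(\overline c_f-c_f)$. The problem of \citet{GNSV24} can be stated as follows.

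\begin{center}
\small
\begin{tabularx}{\linewidth}{lX}
\toprule
\multicolumn{2}{c}{\AddPair{}}\\
\midrule
\textbf{Given:} & An instance $\langle F,W,C,\succ\rangle$, a pair $(w^*,f^*)\in W\times F$, and an integer $\ell\ge 0$.\\
\textbf{Question:} & Is there a solution of cost at most $\ell$?\\
\bottomrule
\end{tabularx}
\end{center}

\subsection*{Adding Capacity to Match a Pair}

\paragraph{Algorithm overview.} Given the current matching $\mu$, call a firm $f$ \emph{satisfied} if
\[
|\mu(f)|\ge c_f \qquad\text{and, in case $f=f^*$, also}\qquad w^*\in\mu(f).
\]
Algorithm~\ref{alg:add} lets unsatisfied firms propose for as long as they can, and then raises the capacities to fit. A firm that loses a worker may become unsatisfied again, in which case it resumes where it left off.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{An instance $\langle F,W,C,\succ\rangle$ and a pair $(w^*,f^*)$}
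\KwOut{A capacity vector $C^*\ge C$ and a matching $\mu$}
$\mu(w)\gets\emptyset$ for every worker $w$\;
\While{some unsatisfied firm $f$ has not exhausted its list}{
  $f$ proposes to the next worker $w$ on its list\;
  \lIf{$f\succ_w\mu(w)$}{$\mu(w)\gets f$}
}
$c^*_f\gets\max\{c_f,|\mu(f)|\}$ for every firm $f$\;
\Return{$(C^*,\mu)$}
\caption{\FPDA{} with a modified stopping rule}
\label{alg:add}
\end{algorithm}

We first compare the run with an arbitrary solution.

\begin{lemma}
\label{lem:add}
Let $(\overline C,\sigma)$ be a solution. At every stage of Algorithm~\ref{alg:add},
\begin{enumerate}
\item[\textup{(a)}] $\sigma(w)\succeq_w\mu(w)$ for every worker $w$, and
\item[\textup{(b)}] if a firm $f$ has proposed to every worker in $\sigma(f)$, then $\sigma(f)\subseteq\mu(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
At any stage, (a) implies (b): if $f$ has proposed to $w\in\sigma(f)$, then $f=\sigma(w)\succeq_w\mu(w)\succeq_w f$, so $\mu(w)=f$.

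Part (a) holds at the start. It can first fail only when some firm $f$ proposes to a worker $w$ with $f\succ_w\sigma(w)$. Consider the moment just before this proposal. By \eqref{eq:S}, $\sigma(f)$ consists of $\overline c_f\ge c_f$ workers ranked above $w$. The firm has already proposed to all of them, so $\sigma(f)\subseteq\mu(f)$ by (b). Hence $f$ holds at least $c_f$ workers, including $w^*$ if $f=f^*$. So $f$ is satisfied and does not propose, a contradiction.
\end{proof}

The theorem now follows by counting seats.

\begin{theorem}[{\citealp[Theorem~1]{GNSV24}}]
\label{thm:add}
\AddPair{} is solvable in polynomial time.
\end{theorem}

\begin{proof}
We show that if there is any solution $(\overline C,\sigma)$, then the output $(C^*,\mu)$ of Algorithm~\ref{alg:add} is a solution of no greater cost. It follows that the answer is yes exactly when the output is a solution of cost at most $\ell$.

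\emph{Stability.} On every input, $\mu$ is stable for $C^*$. By construction, it respects $C^*$ and matches only mutually acceptable partners. If $w$ is on the list of $f$ and $f\succ_w\mu(w)$, then $f$ never proposed to $w$. So all workers in $\mu(f)$ rank above $w$. Also, $f$ stopped before exhausting its list, so it is satisfied and $|\mu(f)|=c^*_f$. This is \eqref{eq:S}.

\emph{Optimality.} At the end, each firm $f$ is satisfied or has exhausted its list. In the second case, $\sigma(f)\subseteq\mu(f)$ by Lemma~\ref{lem:add}(b). For $f=f^*$, both cases give $w^*\in\mu(f^*)$, so the output is a solution. For every $f$, both cases also give
\[
c^*_f-|\mu(f)|\;=\;\max\{c_f-|\mu(f)|,\,0\}\;\le\;\overline c_f-|\sigma(f)|.
\]
Indeed, the right side is nonnegative, the left side is zero in the first case, and in the second case we have $c_f\le\overline c_f$ and $|\mu(f)|\ge|\sigma(f)|$. By Lemma~\ref{lem:add}(a), every worker matched in $\mu$ is matched in $\sigma$, so $|\mu|\le|\sigma|$. Adding this to the sum of the displayed inequalities yields $\sum_f c^*_f\le\sum_f\overline c_f$.

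\emph{Running time.} There are at most $nm$ proposals. Afterwards, we only check whether $\mu(w^*)=f^*$ and $\sum_f(c^*_f-c_f)\le\ell$.
\end{proof}

A firm other than $f^*$ proposes only while it is below capacity, so all new seats go to $f^*$. This recovers the observation of \citet{GNSV24} that the whole budget may be spent on the target firm. Also, a proposal changes the status of at most two firms. With rank tables and a queue of the firms that can propose, the algorithm therefore takes $O(nm)$ steps.

\subsection*{Adding Capacity to Meet Monotone Requirements}

A \emph{monotone requirement} for a firm $f$ is a family $\mathcal R_f$ of subsets of $W$ that is closed under taking supersets. For example, $f$ may need all workers from a given group, or at least a prescribed number from each of several possibly overlapping groups.

\begin{theorem}
\label{thm:monotone}
Suppose that each firm $f$ has a monotone requirement $\mathcal R_f$ whose membership can be tested in polynomial time. Then one can decide in polynomial time whether there are an integer vector $\overline C\ge C$ and a matching $\sigma$, stable for $\overline C$, with $\sigma(f)\in\mathcal R_f$ for all $f$. If so, such a pair minimizing $\sum_f(\overline c_f-c_f)$ can be found in polynomial time.
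\end{theorem}

\begin{proof}
Call such a pair a solution, call $f$ satisfied if $|\mu(f)|\ge c_f$ and $\mu(f)\in\mathcal R_f$, and run Algorithm~\ref{alg:add}. The condition $w^*\in\sigma(f^*)$ was used once in the proof of Lemma~\ref{lem:add} and once in the proof of Theorem~\ref{thm:add}. Each time, it served to deduce from $\sigma(f)\subseteq\mu(f)$ that $\mu(f)$ meets the requirement of $f$. This deduction is valid for any monotone requirement, so both proofs apply. The final check is now whether $\mu(f)\in\mathcal R_f$ for all $f$.
\end{proof}

\begin{remark}[Ties]
\label{rem:ties}
Suppose that the firms' lists contain ties, while the workers' preferences remain strict. Strong stability is then defined by \eqref{eq:S} with ``above'' read as ``strictly above.'' Following \citet{RNN25}, let a firm propose to its entire next tie in one step. Between steps, every worker to whom a firm has proposed ranks strictly above every worker remaining on its list. This is the only property of the order of proposals that our proofs use, so Theorem~\ref{thm:monotone} holds for strong stability as well. Requiring each firm to hold all of its forced workers gives Theorem~1.3 of \citet{RNN25}.
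\end{remark}

\section{Concluding Remarks}
\label{sec:conclusion}

Under a global budget, adding seats to match a pair takes one run of deferred acceptance with the goal written into the stopping rule. The original preferences are used throughout, and the proof needs only the definition of stability. Appendix~\ref{app:delete} treats the deletion of seats in the same way.

\paragraph{Future Work.} Our invariant uses $\overline C\ge C$, and its mirror image uses $\overline C\le C$. Neither covers a planner who may add seats at some firms and delete seats at others, a direction raised by \citet{GNSV24}. It would be interesting to know whether the two processes can be combined for that problem.

\appendix

\section{Omitted Material from Section~\ref{sec:results}}
\label{app:delete}

\subsection*{Deleting Capacity to Match a Pair}

The proof of Theorem~\ref{thm:add} does not depend on this appendix. Here a \emph{solution} $(\overline C,\sigma)$ consists of an integer vector with $0\le\overline C\le C$ and a matching $\sigma$ that is stable for $\overline C$ and has $\sigma(w^*)=f^*$. Its cost is $\sum_f(c_f-\overline c_f)$. The problem \DelPair{} asks whether there is a solution of cost at most $\ell$.

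\paragraph{Algorithm overview.} Each firm starts with an open offer to every worker on its list. At all times, $\mu(w)$ is the best acceptable firm with an open offer to $w$, or $\emptyset$ if there is none. Call a firm $f$ \emph{overloaded} if $|\mu(f)|>c_f$, or if $f\ne f^*$ and $w^*\in\mu(f)$. An overloaded firm holds a worker, so it has an open offer.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{An instance $\langle F,W,C,\succ\rangle$ and a pair $(w^*,f^*)$}
\KwOut{A capacity vector $C^*\le C$ and a matching $\mu$}
Open an offer from each firm to every worker on its list, and compute $\mu$\;
\While{some firm $f$ is overloaded}{
  $f$ withdraws its lowest-ranked open offer, and $\mu$ is updated\;
}
For every firm $f$, set $c^*_f\gets|\mu(f)|$ if $f$ has withdrawn an offer, and $c^*_f\gets c_f$ otherwise\;
\Return{$(C^*,\mu)$}
\caption{Withdrawing offers}
\label{alg:delete}
\end{algorithm}

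\begin{lemma}
\label{lem:delete}
Let $(\overline C,\sigma)$ be a solution. Whenever a firm $f$ withdraws its offer to a worker $w$, the set $\sigma(f)$ consists of exactly $\overline c_f$ workers, all ranked above $w$. In particular, no offer along a pair of $\sigma$ is withdrawn, so $\mu(u)\succeq_u\sigma(u)$ for every worker $u$ at every stage.
\end{lemma}

\begin{proof}
Assume the claim for all earlier withdrawals, and consider the moment just before $f$ withdraws its offer to $w$. Holding a subset of $\sigma(f)$ would not overload $f$, so there is a worker $u\in\mu(f)\setminus\sigma(f)$. By induction, $f=\mu(u)\succ_u\sigma(u)$. By \eqref{eq:S}, $\sigma(f)$ consists of exactly $\overline c_f$ workers ranked above $u$. Since $u\succeq_f w$, they all rank above $w$.
\end{proof}

\begin{theorem}[\citealp{GNSV24}]
\label{thm:delete}
\DelPair{} is solvable in polynomial time.
\end{theorem}

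\begin{proof}
Let $(C^*,\mu)$ be the output of Algorithm~\ref{alg:delete}.

\emph{Stability.} Matched partners are mutually acceptable. No firm is overloaded at the end, so $|\mu(f)|\le c^*_f\le c_f$ for all $f$. If $w$ is on the list of $f$ and $f\succ_w\mu(w)$, then $f$ has withdrawn its offer to $w$. Hence $|\mu(f)|=c^*_f$, and all open offers of $f$ are to workers ranked above $w$. So $\mu$ is stable for $C^*$.

\emph{Optimality.} Suppose that $(\overline C,\sigma)$ is a solution. By Lemma~\ref{lem:delete}, every worker matched in $\sigma$ is matched in $\mu$. Thus $|\mu|\ge|\sigma|$ and $w^*$ is matched in $\mu$. As no firm is overloaded, $\mu(w^*)=f^*$, so the output is a solution. We claim that every firm $f$ satisfies
\[
c^*_f-|\mu(f)|\;\ge\;\overline c_f-|\sigma(f)|.
\]
This is clear if $|\sigma(f)|=\overline c_f$. Otherwise, $f$ has withdrawn no offer by Lemma~\ref{lem:delete}, so $c^*_f=c_f\ge\overline c_f$. Moreover, $\mu(f)\subseteq\sigma(f)$, because a worker $u\in\mu(f)\setminus\sigma(f)$ would have $f\succ_u\sigma(u)$, contrary to \eqref{eq:S}. This proves the claim. Summing over the firms and adding $|\mu|\ge|\sigma|$ gives $\sum_f c^*_f\ge\sum_f\overline c_f$, so the output has minimum cost.

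\emph{Running time.} There are at most $nm$ withdrawals. The answer is yes exactly when $\mu(w^*)=f^*$ and $\sum_f(c_f-c^*_f)\le\ell$.
\end{proof}

\end{document}
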